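\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.65cm,right=2.65cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage[colorlinks=true,linktocpage]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[A cut criterion for damped wave equations]{A cut criterion and sharp bounds on the decay time for one dimensional damped wave equations in $L^p$, $1\le p\le+\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
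We consider the wave equation on an interval, with the Dirichlet or the Neumann boundary condition, and with a damping coefficient $a(t,x)$ which is only assumed to be measurable, bounded and non-negative. We prove that exponential decay in $L^p$, uniformly in the initial time, is equivalent to an isoperimetric inequality for sets of rays. The criterion is the same for all $1\le p\le+\infty$. Moreover, the decay time lies between $T_*$ and $C(1+\|a\|_{L^\infty})T_*^{3/2}$, where $T_*$ is a geometric time attached to $a$ and $C$ is an absolute constant. Both bounds are attained up to constants. This extends a theorem of Chitour and Nguyen, which requires $1<p<+\infty$ and a positive lower bound for $a$ on a strip.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this paper we determine which bounded non-negative damping coefficients make the one dimensional wave equation exponentially stable in $L^p$, and we estimate the decay time. Given an initial time $s\ge0$, consider
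\be\label{W}
\left\{\begin{array}{cl}
u_{tt}-u_{xx}+a(t,x)u_t=0&\mbox{in }(s,+\infty)\times(0,1),\\[4pt]
u(s,\cdot)=u_0,\quad u_t(s,\cdot)=u_1&\mbox{in }(0,1),
\end{array}\right.
\ee
together with one of the conditions
\begin{align}
&\mbox{Dirichlet: }\ u(t,0)=u(t,1)=0,\label{Dir}\\
&\mbox{Neumann: }\ u_x(t,0)=u_x(t,1)=0,\label{Neu}\\
&\mbox{dynamic: }\ u_x(t,0)-\kappa u_t(t,0)=u_x(t,1)+\kappa u_t(t,1)=0,\quad\kappa>0.\label{Dyn}
\end{align}
All functions are real valued. The data are $u_0\in W^{1,p}(0,1)$, vanishing at the endpoints in case \eqref{Dir}, and $u_1\in L^p(0,1)$. Set
$$
E_p(t)=\Big(\|(u_x+u_t)(t,\cdot)\|_{L^p(0,1)}^p+\|(u_x-u_t)(t,\cdot)\|_{L^p(0,1)}^p\Big)^{1/p},
$$
with a maximum if $p=+\infty$. This quantity is within a factor $2$ of $\|u_t\|_{L^p}+\|u_x\|_{L^p}$. We study the estimate
\be\label{Decay}
E_p(t)\le Ce^{-\gamma(t-s)}E_p(s)\quad\mbox{for all $t\ge s\ge0$ and all data at time $s$.}
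\ee

For $p=2$ and $a=a(x)$, such estimates go back to Rauch and Taylor \cite{RT} and to Bardos, Lebeau, and Rauch \cite{BLR}. They rest on the geometric control condition (GCC), which asks that every ray be damped. Time-periodic dampings were treated by Le Rousseau et al.\ \cite{LLTT}. For bounded, uniformly continuous $a(t,x)$, Kleinhenz \cite{Kl} proved that a time-dependent GCC is sufficient and, on closed manifolds, necessary. Without continuity, the GCC is not enough. This was discovered by Niu, Wang, and Xiang \cite{NWX} for the observability of the undamped equation on the circle. They proved, as did Huang and Xiang \cite{HX} on the interval, that $L^2$-observability from a measurable space-time set is equivalent to the GCC together with an ``observable symmetry condition''. These two results are qualitative and concern one bounded time interval.

For $1<p<+\infty$, Kafnemer et al.\ \cite{KMJC} obtained exponential decay for localized dampings $a=a(x)$. The work closest to ours is that of Chitour and Nguyen \cite{CN}. For \eqref{Dir} and \eqref{Neu}, they proved \eqref{Decay}, with constants depending on $p$, when $1<p<+\infty$, $a$ is bounded and non-negative, and
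\be\label{Strip}
a\ge\lambda>0\quad\mbox{on }\R_+\times(x_0-\eps_0,x_0+\eps_0).
\ee
They left open the cases $p=1$ and $p=+\infty$. More recently, Coron \cite{Co} constructed a strict Lyapunov function, and hence an explicit rate, for $p=2$ and $a=a(x)$ satisfying \eqref{Strip}.

\medskip
Our goal is to replace \eqref{Strip} by a necessary and sufficient condition, valid for all $1\le p\le+\infty$, and to make this condition quantitative with optimal exponents.

Let $\T=\R/2\Z$, so that $|\T|=2$, and write $\|\cdot\|_p$ for the norm of $L^p(\T)$. The reflected rays are the curves $t\mapsto\operatorname{dist}(y-t,2\Z)$, labelled by $y\in\T$. The two rays through $(t,x)$ have labels $t+x$ and $t-x$. For the Dirichlet condition, a \emph{cut} is a function $g=\one_A$ with $A\subset\T$ measurable, and its \emph{size} is $\mu(g)=\min\{|A|,2-|A|\}$. For a time interval $I$ and $g\in L^1(\T)$, set
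\be\label{defQ}
Q_I(g)=\int_I\int_0^1a(t,x)\,|g(t+x)-g(t-x)|\,dx\,dt.
\ee
Thus $Q_I(\one_A)$ is the amount of damping located where a ray of $A$ meets a ray of $\T\setminus A$.

\begin{theorem}\label{thmW}
Let $M>0$ and let $a$ be measurable with $0\le a\le M$. For \eqref{W} and \eqref{Dir}, the following assertions are equivalent.
\begin{itemize}
\item[(i)] For some $1\le p\le+\infty$, \eqref{Decay} holds with some $C,\gamma>0$.
\item[(ii)] There are $C,\gamma>0$ such that \eqref{Decay} holds for all $1\le p\le+\infty$.
\item[(iii)] There are $T,h>0$ such that
\be\label{Cut}
Q_{[s,s+T]}(g)\ge h\,\mu(g)\quad\mbox{for all $s\ge0$ and all cuts $g$.}
\ee
\end{itemize}
Under \eqref{Cut}, one can take $C=13$ and $\gamma=c(T,M)\,h^{3/2}$ in {\rm(ii)}, with $c(T,M)>0$.
\end{theorem}

Testing \eqref{Cut} on small sets gives the GCC. The symmetry condition of \cite{HX} states that $Q_{[0,T]}(g)>0$ whenever $\mu(g)>0$, with $a$ the indicator function of the observation set. So \eqref{Cut} is a uniform version of both conditions. Here are two cases in which it can be checked. The first contains \eqref{Strip} and settles the endpoint cases of \cite{CN}.

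\begin{corollary}\label{cor}
Let $0\le a\le M$ and $0<\lambda\le1$, and consider \eqref{W} and \eqref{Dir}.
\begin{itemize}
\item[(a)] If $a\ge\lambda$ on $\R_+\times\omega$, where $\omega\subset(0,1)$ has positive measure, then \eqref{Decay} holds for all $1\le p\le+\infty$ with $C=13$ and $\gamma=c\lambda^{3/2}|\omega|^3/\sqrt{M(1+M)}$. Here $c>0$ is an absolute constant.
\item[(b)] Let $a\ge\lambda$ on a measurable set $G\subset\R_+\times(0,1)$, let $T\ge1$ be an integer, and let $\theta>1/2$. Assume that, for each $s\ge0$, almost every ray spends a time at least $\theta T$ in $G$ during $[s,s+T]$. Then {\rm(ii)} holds. This is false in general for $\theta=1/2$.
\end{itemize}
\end{corollary}

We next estimate from both sides the \emph{decay time}
$$
\tau_p(a)=\inf\Big\{T\ge1:\ E_p(s+T)\le\tfrac14E_p(s)\mbox{ for all $s\ge0$ and all data at time $s$}\Big\},
$$
where $\inf\emptyset=+\infty$. To this end, we let the cut change with time. A \emph{moving cut} on $J=[s,t]$ consists of a subdivision $s=t_0<\dots<t_n=t$ and of cuts $g_0,\dots,g_{n-1}$. Its \emph{cost} is
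$$
\sum_{k=0}^{n-1}Q_{[t_k,t_{k+1}]}(g_k)+\sum_{k=1}^{n-1}\|g_k-g_{k-1}\|_1.
$$
Let $H(J)$ be the largest number such that every moving cut on $J$ costs at least $H(J)\min_k\mu(g_k)$, and set
$$
T_*(a)=\inf\Big\{T\ge1:\ H([s,s+T])\ge\tfrac14\mbox{ for all }s\ge0\Big\}.
$$
This definition involves only $a$ and the rays.

\begin{theorem}\label{thmT}
There is an absolute constant $C$ such that, for \eqref{W} and \eqref{Dir}, for $M>0$, $0\le a\le M$, and $1\le p\le+\infty$,
\be\label{TwoSided}
T_*(a)\le\tau_p(a)\le C\sqrt{M(1+M)}\;T_*(a)^{3/2}.
\ee
Moreover, up to absolute constants,
\begin{itemize}
\item[(a)] $T_*\asymp\tau_p\asymp1/M$ if $a\equiv M\le1$;
\item[(b)] $T_*\asymp\eps^{-2}$ and $\tau_p\asymp\eps^{-3}$ if $a=\one_{\{|x-1/2|<\eps\}}$ with $0<\eps<1/2$;
\item[(c)] $T_*\asymp1$ and $\tau_p\asymp M$ if $a\equiv M\ge2\pi$.
\end{itemize}
\end{theorem}

Thus the two exponents of $T_*$ and the linear growth in $M$ are optimal. Example (b) also shows that, with $C=13$, the exponents of $h$ in Theorem \ref{thmW} and of $|\omega|$ in Corollary \ref{cor} cannot be lowered.

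As in \cite{KMJC,CN}, we use the Riemann invariants $\rho=u_x+u_t$ and $\xi=u_x-u_t$. Under \eqref{Dir} they solve
\be\label{H}
\left\{\begin{array}{c}
\rho_t-\rho_x=-\frac12a(\rho-\xi),\qquad\xi_t+\xi_x=\frac12a(\rho-\xi),\\[4pt]
\rho=\xi\quad\mbox{at $x=0$ and $x=1$.}
\end{array}\right.
\ee
Solutions of \eqref{H} are understood in the broad sense, that is, along characteristics. All the upper bounds above come from the next result. It requires no uniformity in time, so it also applies to dampings which fade or grow.

\begin{theorem}\label{thmH}
Let $1\le p\le+\infty$, $0\le s_0<\dots<s_N$, and $J_j=[s_{j-1},s_j]$. Assume that $0\le a\le M_j$ on $J_j\times(0,1)$, with $M_j>0$, and set
$$
\Theta=\frac1{1536}\sum_{j=1}^N\frac{\min\{H(J_j),1\}^{3/2}}{\sqrt{M_j(1+M_j)(1+|J_j|)}}.
$$
Let $(\rho,\xi)$ solve \eqref{H} with $L^p$ data at time $s_0$, and let $c_0=\frac12\int_0^1(\rho+\xi)(s_0,x)\,dx$. Then
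$$
\|(\rho-c_0,\xi-c_0)(s_N,\cdot)\|_{L^p(0,1)}\le12\,e^{-\Theta}\,\|(\rho-c_0,\xi-c_0)(s_0,\cdot)\|_{L^p(0,1)}.
$$
\end{theorem}

These results also hold for the Neumann condition, with the following changes: cuts take their values in $\{-1,0,1\}$, the size is $\mu(g)=\|g\|_1$, the difference in \eqref{defQ} becomes a sum, and $c_0=0$ (Theorem \ref{thmN}). We further show that the best rate in \eqref{Decay} is independent of $p$ for every bounded $a$, of either sign (Theorem \ref{thmP}).

Let us describe the method and its origins. System \eqref{H} governs a particle which reverses its velocity at rate $a/2$. This is the classical Goldstein--Kac model \cite{Kac}; see \cite{EM} for $L^1$ decay in related autonomous kinetic models. In this language, \eqref{Cut} is a Cheeger condition. For $p=2$, Haraux's argument \cite{Ha} and the Cheeger inequality of Lawler and Sokal \cite{LS} would lead to a rate of order $h^2$. We instead follow a concave function of the measure of the level sets of the solution, an idea due to Lov\'asz and Simonovits \cite{LoS} and to Morris and Peres \cite{MP}. That Cheeger bounds improve when the flux cannot be carried by a small set is the theme of \cite{KLM}, and three-valued cuts were used by Trevisan \cite{Tr}. Our two main ingredients are the moving cuts and Lemma \ref{lemSpread}. This lemma uses the transversality of the characteristics to produce the exponent $3/2$, and it yields a functional equivalent to the $L^1$ norm which decreases at the optimal rate. Duality and interpolation then give all $p$ at once.

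The paper is organized as follows. Section \ref{sWP} represents the solutions, and Section \ref{sLem} contains three lemmas. The Dirichlet and Neumann conditions are treated in Sections \ref{sD} and \ref{sN}. Section \ref{sDyn} deals with the dynamic condition, which is elementary and needs no cut condition.

\section{Well-posedness and representation in the $L^p$-setting}\label{sWP}

In this section $|a|\le M$. We put $\sigma=1$ for \eqref{Dir} and $\sigma=-1$ for \eqref{Neu}. We use the notion of solution of \cite{CN}.

\begin{definition}
For $p<+\infty$, a weak solution of \eqref{W} and \eqref{Neu} is a function $u\in C([s,+\infty);W^{1,p})\cap C^1([s,+\infty);L^p)$ which takes the initial data and satisfies
$$
\frac{d^2}{dt^2}\int_0^1uv\,dx+\int_0^1(u_xv_x+au_tv)\,dx=0
$$
in distributions, for all $v\in C^1([0,1])$. For \eqref{Dir}, one uses $W^{1,p}_0$ and $v\in C_c^1(0,1)$. For $p=+\infty$, a weak solution is a weak solution for $p=2$ whose first derivatives are bounded on bounded time intervals.
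\end{definition}

For all $1\le p\le+\infty$, the weak solution exists and is unique \cite[Section 2]{CN}.

Extend $a$ to an even, $2$-periodic function of $x$. For $y\in\T$, set
$$
\alpha(t,y)=\tfrac12a(t,y-t),\qquad(L(t)g)(y)=\alpha(t,y)\big(\sigma g(2t-y)-g(y)\big).
$$
The operator $L(t)$ has norm at most $M$ on each $L^p(\T)$. Since $\alpha(t,2t-y)=\alpha(t,y)$, it is symmetric for $\langle f,g\rangle=\int_\T fg$, and
\be\label{Form}
-\langle L(t)g,g\rangle=\frac12\int_0^1a(t,x)\,|g(t+x)-\sigma g(t-x)|^2\,dx.
\ee
By Picard iteration, for $g\in L^1(\T)$ the equation $f(t)=g+\int_s^tL(r)f(r)\,dr$ has a unique solution $f\in C([s,+\infty);L^1(\T))$. We write $f(t)=U(t,s)g$. Then $\|U(t,s)g\|_p\le e^{M(t-s)}\|g\|_p$, and $f(\cdot,y)$ is absolutely continuous for almost every $y$.

Set $\Pi g=g-\frac12\int_\T g$ if $\sigma=1$ and $\Pi g=g$ if $\sigma=-1$, and let $X_p=\Pi L^p(\T)$. If $\sigma=1$, then $L(t)1=0$, so $U$ preserves constants and, by symmetry, integrals. Hence $\Pi$ commutes with $U$ in both cases.

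\begin{proposition}\label{proRep}
Define $g$ by $g(s+x)=(u_0'+u_1)(x)$ and $g(s-x)=\sigma(u_0'-u_1)(x)$ for $0<x<1$, and let $f(t)=U(t,s)g$. The Riemann invariants of the weak solution are
\be\label{Rep}
\rho(t,x)=f(t,t+x),\qquad\xi(t,x)=\sigma f(t,t-x).
\ee
In particular $E_p(t)=\|U(t,s)g\|_p$. As the data vary, $g$ ranges over all of $X_p$.
\end{proposition}

\begin{proof}
Define $\rho,\xi$ by \eqref{Rep} for all $x\in\R$. The equation $f_t=Lf$ gives the two differential equations in \eqref{H}. Extend $u_0$ to a $2$-periodic function with $u_0(-x)=-\sigma u_0(x)$, and set $u=u_0+\frac12\int_s^t(\rho-\xi)\,dr$. The sum of the two equations gives $u_x=(\rho+\xi)/2$. Their difference then gives $u_{tt}-u_{xx}+au_t=0$ in $(s,+\infty)\times\R$. The function $u$ is $2$-periodic, odd if $\sigma=1$, and even if $\sigma=-1$. So its restriction to $(0,1)$ is the weak solution. Finally, the only constraint on $g$ is $\int_\T g=2\int_0^1u_0'=0$ in the Dirichlet case.
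\end{proof}

For $\sigma=1$ and arbitrary $g\in L^p(\T)$, \eqref{Rep} gives the broad solutions of \eqref{H}.

Let $d(t,s,y)=\exp\big(-\int_s^t\alpha(r,y)\,dr\big)$. Integration along the ray $y$ gives
\be\label{Duh}
f(t,y)=d(t,s,y)g(y)+\sigma\int_s^td(t,r,y)\alpha(r,y)f(r,2r-y)\,dr.
\ee
Iterating, we obtain the norm convergent series $U=\sum_{n\ge0}\sigma^nU_n$, where
$$
U_0(t,s)g=d(t,s,\cdot)g,\qquad\big(U_{n+1}(t,s)g\big)(y)=\int_s^td(t,r,y)\alpha(r,y)\big(U_n(r,s)g\big)(2r-y)\,dr.
$$
We denote by $P=\sum_nU_n$ the operator $U$ for $\sigma=1$.

\begin{proposition}\label{proU}
Assume that $a\ge0$.
\begin{itemize}
\item[(a)] The operators $U_n$ are positive, $|Ug|\le P|g|$, and $U$ is a contraction on every $L^p(\T)$.
\item[(b)] Fix $s<t$. Let $(Rg)(y)=g(s+t-y)$, and let $\check U$ correspond to $\check a(r,x)=a(s+t-r,x)$. Then $\langle U(t,s)f,g\rangle=\langle f,R\check U(t,s)Rg\rangle$ for $f\in L^\infty(\T)$ and $g\in L^1(\T)$.
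\end{itemize}
\end{proposition}

\begin{proof}
The first two claims of (a) follow from the series. As $P$ is positive and preserves constants and integrals, it is a contraction on $L^1$ and $L^\infty$, hence on $L^p$. For (b), a direct computation gives $R\check L(s+t-r)R=L(r)$. So $F(r)=R\check U(s+t-r,s)Rg$ solves $F'=-L(r)F$ with $F(t)=g$. By the symmetry of $L(r)$, the function $\langle U(r,s)f,F(r)\rangle$ is constant on $[s,t]$.
\end{proof}

\section{Three useful lemmas}\label{sLem}

In this section $0\le a\le M$, $M>0$, and $\sigma=\pm1$. For $\sigma=-1$ we use the cuts, the size and the functional $Q$ described after Theorem \ref{thmH}. In both cases
\be\label{QL}
Q_I(g)=\int_I\|L(r)g\|_1\,dr\le M|I|\,\|g\|_1.
\ee
The first lemma collects the elementary properties of moving cuts. Let $h(J)$ be the infimum of $Q_J(g)/\mu(g)$ over the cuts with $\mu(g)>0$.

\begin{lemma}\label{lemCut}
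The number $H(J)$ is non-decreasing in $a$. For $s<r<t$, $J=[s,t]$ and $g\in L^1(\T)$,
\begin{gather}
H([s,t])\ge H([s,r])+H([r,t]),\label{Super}\\
\frac{h(J)}{1+M|J|}\le H(J)\le h(J)\le M|J|,\label{hH}\\
\|U(t,s)g-g\|_1\le Q_J(g).\label{Move}
\end{gather}
\end{lemma}

\begin{proof}
The monotonicity is clear. For \eqref{Super}, insert $r$ in the subdivision, which does not change the cost, and restrict the moving cut to the two subintervals. By \eqref{QL}, every moving cut satisfies
$$
h(J)\mu(g_0)\le Q_J(g_0)\le\sum_kQ_{[t_k,t_{k+1}]}(g_k)+M|J|\max_k\|g_k-g_0\|_1,
$$
and the right-hand side is at most $1+M|J|$ times the cost. This is the first inequality in \eqref{hH}. The second follows by taking $n=1$, and the third by applying \eqref{QL} to $\one_{(0,1)}$. Finally, $U(t,s)g-g=\int_s^tU(t,r)L(r)g\,dr$ and $U$ is a contraction, whence \eqref{Move}.
\end{proof}

The second lemma says that the two marginals of a bounded kernel cannot both be concentrated on small sets.

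\begin{lemma}\label{lemK}
Let $A\subset\T$ have measure $m>0$, let $B=\T\setminus A$, and let $K:B\times A\to[0,M/4]$ be measurable, with integral $w$. Set
\begin{align*}
k_A(z)&=\int_BK(y,z)\,dy,&n_A(v)&=|\{z\in A:k_A(z)>v\}|,\\
k_B(y)&=\int_AK(y,z)\,dz,&n_B(v)&=|\{y\in B:k_B(y)>v\}|,
\end{align*}
and $b(\ell)=\ell^2/\sqrt{m+\ell}$. Then
$$
\int_0^\infty\big(b(n_A(v))+b(n_B(v))\big)\,dv\ge\frac{w^{3/2}}{2\sqrt{Mm}}.
$$
\end{lemma}

\begin{proof}
We may assume $w>0$. Define $\delta>0$ by $M\delta\min\{\delta,m\}=2w$. Let $v_A=\inf\{v\ge0:n_A(v)\le\delta\}$ and $A'=\{k_A>v_A\}$, and define $v_B$ and $B'$ likewise. By right continuity, $|A'|\le\min\{\delta,m\}$ and $|B'|\le\delta$. Hence the integral of $K$ over $B'\times A'$ is at most $w/2$, and
$$
\frac w2\le\int_{A\setminus A'}k_A+\int_{B\setminus B'}k_B\le\int_0^{v_A}n_A(v)\,dv+\int_0^{v_B}n_B(v)\,dv.
$$
In the last two integrals, the integrands exceed $\delta$. For $\ell\ge\delta$,
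$$
\Big(\frac{b(\ell)}\ell\Big)^2\ge\frac{\delta^2}{m+\delta}\ge\frac{\delta\min\{\delta,m\}}{2m}=\frac w{Mm}.
$$
The conclusion follows.
\end{proof}

We call $I=[s,t]$ \emph{short} if $t-s\le1/(1+M)$. For such an interval, set $K(y,z)=\frac12\alpha(r,y)$ if $y+z=2r$ in $\T$ for some (necessarily unique) $r\in I$, and $K(y,z)=0$ otherwise. We also write $K$ for the integral operator with this kernel. The substitution $z=2r-y$ gives $Kg(y)=\int_I\alpha(r,y)g(2r-y)\,dr$. The kernel is symmetric, and
\be\label{Kprop}
0\le K\le\frac M4,\qquad K1\le\frac12,\qquad Q_I(g)=\iint K(y,z)\,|g(y)-\sigma g(z)|\,dy\,dz.
\ee
Since $d(t,r,y)d(r,s,z)\ge e^{-M(t-s)/2}\ge e^{-1/2}$, we also have
\be\label{Low}
U_0(t,s)g\ge e^{-1/2}g,\qquad U_1(t,s)g\ge e^{-1/2}Kg\qquad\mbox{for }g\ge0.
\ee
Note that $e^{-1/2}>1/2$. The third lemma is the main one.

\begin{lemma}\label{lemSpread}
Let $[s,t]$ be short, let $A\subset\T$ have measure $m>0$, and let $w$ be the integral of $K$ over $(\T\setminus A)\times A$. Set $\ell(v)=|\{P(t,s)\one_A>v\}|$. Then
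$$
\int_0^1\ell(v)\,dv=m\qquad\mbox{and}\qquad\int_0^1\ell(v)^{3/2}\,dv\ge m^{3/2}+\frac{(2w)^{3/2}}{32\sqrt{Mm}}.
$$
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lemK}. The function $F=P(t,s)\one_A$ has values in $[0,1]$ and integral $m$, which gives the first identity. Apply \eqref{Low} to $\one_A$ and to $\one_B$. Since $P(t,s)\one_B=1-F$, we get
$$
\tfrac12<F\le1-\tfrac12k_A\ \mbox{ on }A,\qquad\tfrac12k_B\le F<\tfrac12\ \mbox{ on }B.
$$
Therefore
\be\label{Levels}
\ell(v/2)\ge m+n_B(v),\qquad\ell(1-v/2)\le m-n_A(v)\qquad\mbox{for }0<v<1.
\ee
By \eqref{Kprop}, $n_A$ and $n_B$ vanish for $v\ge1$. Taylor's formula gives, for $\ell\ge0$,
$$
\ell^{3/2}\ge m^{3/2}+\tfrac32m^{1/2}(\ell-m)+\tfrac38b(|\ell-m|).
$$
We take $\ell=\ell(v)$ and integrate over $(0,1)$. The linear term disappears. As $b$ is increasing, \eqref{Levels} and Lemma \ref{lemK} yield
$$
\int_0^1\ell(v)^{3/2}\,dv-m^{3/2}\ge\frac3{16}\int_0^\infty\big(b(n_A)+b(n_B)\big)\,dv\ge\frac{3w^{3/2}}{32\sqrt{Mm}}.
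$$
It remains to note that $3>2^{3/2}$.
\end{proof}

\section{Decay in the $L^p$-framework for the Dirichlet boundary condition}\label{sD}

We first prove Theorem \ref{thmH}. We then deduce the results on the wave equation, examine their optimality, and finally consider dampings of either sign. Unless otherwise stated, $\sigma=1$.

\subsection{Proof of Theorem \ref{thmH}}\label{ssH}
The proof has five steps. In the first four, $f$ is a bounded function on $\T$, and $0\le a\le M$ on the time interval considered.

\medskip
$\bullet$ Step 1: The functional. For $v\in\R$, let $f^v=\one_{\{f>v\}}$. Extend the size by $\mu(f)=\min_{c\in\R}\|f-c\|_1$; the minimum is attained at a median. The layer cake formula gives, for bounded $f$ and $\tilde f$,
\be\label{Layer}
Q_I(f)=\int Q_I(f^v)\,dv,\qquad\|f-\tilde f\|_1=\int\|f^v-\tilde f^v\|_1\,dv,\qquad\mu(f)=\int\mu(f^v)\,dv.
\ee
Set
$$
\phi(\ell)=2^{3/2}-\ell^{3/2}-(2-\ell)^{3/2},\qquad\Phi(f)=\int\phi(\|f^v\|_1)\,dv.
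$$
The function $\phi$ is concave on $[0,2]$ and symmetric about $1$, with $\phi(0)=0$, $\phi(1)>1/2$ and $\phi'(0)<3$. Hence
\be\label{Equiv}
\tfrac12\mu(f)\le\Phi(f)\le3\mu(f),\qquad\Phi(f)=\int\Phi(f^v)\,dv.
\ee

Let $S_m(f)=\sup_{|B|=m}\int_Bf$. For $f\ge0$ one has $S_m(f)=\int_0^\infty\min\{\|f^v\|_1,m\}\,dv$. Moreover, $\phi''$ is integrable and $\phi(\ell)=\int_0^2(\min\{\ell,m\}-\ell m/2)|\phi''(m)|\,dm$. After adding a constant to make $f$ non-negative, we find
$$
\Phi(f)=\int_0^2S_m(\Pi f)\,|\phi''(m)|\,dm.
$$
Thus $\Phi$ is sublinear and continuous in $L^1$. For $c\le\inf f$ we have $Uf=c+\int_c^\infty U(f^v)\,dv$, and so
\be\label{Conv}
\Phi(Uf)\le\int\Phi\big(U(f^v)\big)\,dv.
\ee

\medskip
$\bullet$ Step 2: A cut on a short interval. Let $I=[s,t]$ be short and $U=U(t,s)$. We claim that every cut $g$ with $\mu(g)>0$ satisfies
\be\label{Gain}
\Phi(Ug)\le\Phi(g)-\frac{Q_I(g)^{3/2}}{64\sqrt{M\mu(g)}}.
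\ee
Let $g=\one_A$. With the notation of Lemma \ref{lemSpread}, $Q_I(g)=2w$, $\Phi(g)=\phi(m)$, and
$$
\Phi(Ug)=2^{3/2}-\int_0^1\ell(v)^{3/2}\,dv-\int_0^1(2-\ell(v))^{3/2}\,dv.
$$
For almost every $v$, $2-\ell(v)=|\{U\one_{\T\setminus A}>1-v\}|$. Applying Lemma \ref{lemSpread} to $A$ and to $\T\setminus A$, we obtain \eqref{Gain}.

\medskip
$\bullet$ Step 3: A bounded function on a short interval. If $\mu(f^v)=0$, then $Q_I(f^v)=0$ and $\Phi(U(f^v))=0$. Integrating over the other levels and using H\"older's inequality, we get
$$
Q_I(f)=\int Q_I(f^v)\,dv\le\Big(\int\frac{Q_I(f^v)^{3/2}}{\mu(f^v)^{1/2}}\,dv\Big)^{2/3}\mu(f)^{1/3}.
$$
Together with \eqref{Equiv} and \eqref{Conv}, this extends \eqref{Gain} to every bounded $f$ with $\mu(f)>0$.

\medskip
$\bullet$ Step 4: An arbitrary interval. Let $J=[s,t]$, $H=H(J)$ and $\eta=\min\{H,1\}$. Divide $J$ into $n=\lceil(1+M)|J|\rceil$ equal intervals $I_k=[t_k,t_{k+1}]$, which are short. Assume that $\mu(f)>0$, and set $f_k=U(t_k,s)f$ and $q_k=Q_{I_k}(f_k)$.

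For each $v$, the cuts $f_0^v,\dots,f_{n-1}^v$ form a moving cut. Let $c(v)$ be its cost. Since $\mu$ is $1$-Lipschitz in $L^1$,
$$
c(v)\ge H\min_k\mu(f_k^v)\ge H\big(\mu(f^v)-c(v)\big),
$$
and hence $c(v)\ge\frac\eta2\mu(f^v)$. We integrate in $v$ and use \eqref{Layer} and \eqref{Move}:
$$
\frac\eta2\mu(f)\le\sum_{k=0}^{n-1}q_k+\sum_{k=1}^{n-1}\|f_k-f_{k-1}\|_1\le2\sum_{k=0}^{n-1}q_k.
$$
By Proposition \ref{proU}, $\mu(f_k)\le\mu(f)$. Step 3 and H\"older's inequality then give
$$
\Phi(f)-\Phi(f_n)\ge\frac{\sum_kq_k^{3/2}}{64\sqrt{M\mu(f)}}\ge\frac{(\sum_kq_k)^{3/2}}{64\sqrt{nM\mu(f)}}\ge\frac{\eta^{3/2}\mu(f)}{512\sqrt{nM}}\ge\frac{\eta^{3/2}\,\Phi(f)}{1536\sqrt{M(1+M)(1+|J|)}}.
$$
The inequality between the outer terms is trivial if $\mu(f)=0$.

\medskip
$\bullet$ Step 5: Conclusion. Let $U=U(s_N,s_0)$. By Step 4, $\Phi(Uf)\le e^{-\Theta}\Phi(f)$. Therefore
$$
\|U\Pi f\|_1\le2\mu(Uf)\le4\Phi(Uf)\le12e^{-\Theta}\|f\|_1
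$$
for bounded $f$, and by density for $f\in L^1(\T)$.

Consider the reversed damping $\check a$ of Proposition \ref{proU}(b) on $[s_0,s_N]$. Reversing the order of a moving cut and applying $R$ gives a moving cut for $\check a$, with the same cost and the same sizes. So the reflected intervals give the same $\Theta$ for $\check a$, and $\check U\Pi$ obeys the same bound on $L^1$. The projection $\Pi$ is symmetric and commutes with $R$. By duality, $U\Pi$ has norm at most $12e^{-\Theta}$ on $L^\infty$, and by interpolation on every $L^p$. In view of \eqref{Rep}, the proof is complete. \qed

\subsection{Proof of \eqref{TwoSided} and of Theorem \ref{thmW}}\label{ssW}
Assume that $H([s,s+T])\ge\eta$ for all $s\ge0$, where $0<\eta\le1$. We claim that \eqref{Decay} holds for all $p$ with
\be\label{Rate}
C=13,\qquad\gamma=\frac{\eta^{3/2}}{1536\,T\sqrt{M(1+M)(1+T)}}.
\ee
Indeed, $E_p$ is non-increasing, so Theorem \ref{thmH} gives $E_p(t)\le12e^{-\gamma T\lfloor(t-s)/T\rfloor}E_p(s)$. By \eqref{hH}, $\eta^{3/2}\le\eta^{1/2}\le\sqrt{MT}$. Thus $\gamma T\le1/1536$ and $12e^{\gamma T}\le13$.

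If $T\ge1$ is admissible in the definition of $T_*$, we take $\eta=1/4$ and get $\tau_p\le\gamma^{-1}\ln52$. This proves the upper bound in \eqref{TwoSided}.

For the lower bound, assume that $H([s,s+T])<1/4$ for some $s$, and let $U=U(s+T,s)$. It suffices to find $f\in X_p$ with $\|Uf\|_p>\frac14\|f\|_p$. There is a moving cut of cost $c<\mu(g_0)/4$. By \eqref{Move} and the contraction property, with $g_{-1}=g_0$,
$$
\|U(t_{k+1},s)g_0-g_k\|_1\le\|U(t_k,s)g_0-g_{k-1}\|_1+\|g_k-g_{k-1}\|_1+Q_{[t_k,t_{k+1}]}(g_k).
$$
Hence $\|Ug_0-g_{n-1}\|_1\le c$. Since also $\|g_{n-1}-g_0\|_1\le c$,
\be\label{Almost}
\|Ug_0-g_0\|_1<\tfrac12\mu(g_0).
\ee
Replacing $g_0$ by $1-g_0$ if necessary, we have $g_0=\one_A$ with $0<m=|A|\le1$. Let $f=\Pi g_0$ and $r=1-m/2\in[1/2,1)$. Then $\|f\|_2^2=mr$ and, with $p'$ the conjugate exponent, $\|f\|_p\|f\|_{p'}\le\|f\|_1\|f\|_\infty=2mr^2$. The function $Uf-f=Ug_0-g_0$ has mean zero, so
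$$
\langle Uf-f,f\rangle=\int_A(Ug_0-g_0)\ge-\tfrac12\|Ug_0-g_0\|_1\ge-\frac m4.
$$
It follows that
$$
\frac{\|Uf\|_p}{\|f\|_p}\ge\frac{\langle Uf,f\rangle}{\|f\|_p\|f\|_{p'}}\ge\frac{r-1/4}{2r^2}\ge\frac38.
$$
This proves \eqref{TwoSided}.

We turn to Theorem \ref{thmW}. Clearly (ii) implies (i). If (i) holds, then $T_*\le\tau_p<+\infty$, and \eqref{hH} gives (iii) with $h=1/4$. If (iii) holds, then by \eqref{hH} we may apply \eqref{Rate} with $\eta=h/(1+MT)\le1$. This gives (ii) with the stated constants. \qed

\subsection{Proof of Corollary \ref{cor}}\label{ssC}
(a) We use Raikov's inequality \cite{Ra}: non-empty compact sets $S,S'\subset\R/\Z$ satisfy $|S+S'|\ge\min\{1,|S|+|S'|\}$.

Let $g=\one_A$ be a cut with $\mu(g)>0$, and set $\psi(x)=\|g(\cdot+2x)-\sigma g\|_1$. This is a continuous function on $\R/\Z$, with mean $|A|(2-|A|)$. Hence
\be\label{Max}
\max\psi\ge\mu(g).
\ee
For odd $n$, the triangle inequality gives $\psi(x_1+\dots+x_n)\le\sum_i\psi(x_i)$. Let $v=\mu(g)|\omega|/6$ and $S=\{\psi\le v\}$. If $|S|>0$, choose an odd $n$ with $1/|S|\le n\le3/|S|$. The $n$-fold sum of $S$ is compact and has full measure, so it equals $\R/\Z$. Therefore $\mu(g)\le3v/|S|$. In all cases $|S|\le|\omega|/2$.

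For the damping $\lambda\one_\omega$, we deduce that
$$
Q_{[s,s+2]}(g)=\lambda\int_\omega\psi\ge\frac{\lambda v|\omega|}2=\frac{\lambda|\omega|^2}{12}\mu(g).
$$
Apply \eqref{hH} to this damping, which is bounded by $1$. By monotonicity, we obtain for $a$ itself
\be\label{Hstrip}
H([s,s+2])\ge\lambda|\omega|^2/36.
\ee
Assertion (a) now follows from \eqref{Rate}.

(b) As $T$ is an integer, for each $y$ the point $2t-y$ belongs to a given set $A$ for a time $T|A|/2$ during $[s,s+T]$. Let $|A|\le1$. Almost every ray $y\in A$ is then in $G$, with $2t-y\notin A$, for a time at least $(\theta-1/2)T$. By the identity in \eqref{QL},
$$
Q_{[s,s+T]}(\one_A)\ge\tfrac\lambda2(\theta-\tfrac12)T|A|.
$$
Since $Q$ and $\mu$ are unchanged when $A$ is replaced by its complement, \eqref{Cut} holds.

For $\theta=1/2$, we use an example of the type found in \cite{NWX,HX}. Let $g=\one_{(0,1)}$, $G=\{g(t+x)=g(t-x)\}$ and $a=\lambda\one_G$. Every ray spends the time $T/2$ in $G$, but $Q_I(g)=0$ for all $I$. By Theorem \ref{thmW}, (i) fails. \qed

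\subsection{End of the proof of Theorem \ref{thmT}}\label{ssE}
In each example we prove two bounds. The two others then follow from \eqref{TwoSided}.

(a) By \eqref{hH}, $T_*\ge1/(4M)$. By Corollary \ref{cor}(a), $\tau_p\le C/M$.

(b) By \eqref{Hstrip} and \eqref{Super}, $T_*\le C\eps^{-2}$. Let $g(y)=\cos2\pi y$. Then $g\in X_p$, and
\be\label{Test}
\|g\|_2=1,\qquad\|g\|_1\|g\|_\infty=\frac4\pi,\qquad|g(t+x)-\sigma g(t-x)|\le4\pi\eps\ \mbox{ if }|x-\tfrac12|<\eps.
\ee
Let $f(t)=U(t,0)g$. By \eqref{Form},
$$
\frac d{dt}\|f-g\|_2^2=2\big\langle L(f-\tfrac g2),f-\tfrac g2\big\rangle-\tfrac12\langle Lg,g\rangle\le-\tfrac12\langle Lg,g\rangle\le8\pi^2\eps^3.
$$
For $t\le(32\pi^2\eps^3)^{-1}$ we get $\langle f(t),g\rangle\ge1/2$, and so $\|f(t)\|_p\ge\frac\pi8\|g\|_p$. Thus $\tau_p\ge(32\pi^2\eps^3)^{-1}$.

(c) By \eqref{Hstrip} and \eqref{Super}, $T_*\le C$. Let $\nu$ be the smaller root of $\nu^2-M\nu+\pi^2=0$. Then $0<\nu\le2\pi^2/M$, and $u=e^{-\nu t}\sin\pi x$ is a solution. Thus $\tau_p\ge M\ln4/(2\pi^2)$. \qed

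\subsection{On dampings which change sign}
The following result holds for both boundary conditions. Its proof splits $U$ into a diagonal part and a more regular remainder, a classical device for autonomous hyperbolic systems \cite{NRL}.

\begin{theorem}\label{thmP}
Let $|a|\le M$, and consider \eqref{W} with \eqref{Dir} or \eqref{Neu}. Assume that \eqref{Decay} holds for some $1\le p\le+\infty$, $C>0$ and $\gamma\in\R$. Then there is $C'=C'(C,\gamma,M)$ such that, for all $1\le q\le+\infty$, $t\ge s\ge0$, and all data,
$$
E_q(t)\le C'(1+t-s)e^{-\gamma(t-s)}E_q(s).
$$
In particular, the supremum of the rates $\gamma$ allowed in \eqref{Decay} does not depend on $p$.
\end{theorem}

\begin{proof}
Write $D=U_0$ and $Z=U-D$. Let $f(r)=U(r,s)g$. For $s\le r\le t$ we have $|f(r)|\le F:=|g|+\int_s^t|L(r')f(r')|\,dr'$, and $\|F\|_1\le e^{M(t-s)}\|g\|_1$. Insert this bound in \eqref{Duh} and substitute $z=2r-y$. We obtain
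\be\label{Smooth}
\|Z(t,s)g\|_\infty\le C_1\|g\|_1,\qquad C_1=M(1+t-s)e^{2M(t-s)}.
\ee

Let $\delta<\|d(t,s,\cdot)\|_\infty$, and let $B\subset\{d(t,s,\cdot)>\delta\}$ have positive measure. Choose $g$ with mean zero and $|g|=\one_B$. By \eqref{Smooth}, $|U(t,s)g|\ge\delta-C_1|B|$ on $B$. Apply \eqref{Decay} to $g$, let $|B|\to0$, and then take the supremum over $\delta$. This gives $\|d(t,s,\cdot)\|_\infty\le Ce^{-\gamma(t-s)}$, which bounds $D(t,s)$ on every $L^q$.

Divide $[s,t]$ into $n=\lceil t-s\rceil$ equal intervals $[t_k,t_{k+1}]$, and set $Z_k=Z(t_{k+1},t_k)$. For $g\in X_q$, telescoping in the two possible orders gives
\begin{align*}
U(t,s)g&=D(t,s)g+\sum_{k=0}^{n-1}D(t,t_{k+1})\,Z_k\,U(t_k,s)g\\
&=\Pi D(t,s)g+\sum_{k=0}^{n-1}U(t,t_{k+1})\,\Pi Z_k\,D(t_k,s)g.
\end{align*}
Use the first formula if $q\ge p$, and the second if $q<p$. Each factor $U$ on the right then acts on an element of $X_p$. By \eqref{Decay}, \eqref{Smooth} and the bound on $D$, each of the $n+1$ terms has $L^q$ norm at most $C_2e^{-\gamma(t-s)}\|g\|_q$, with $C_2=C_2(C,\gamma,M)$.
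\end{proof}

\section{Decay in the $L^p$-framework for the Neumann boundary condition}\label{sN}

In this section $\sigma=-1$. A cut is a measurable function $g:\T\to\{-1,0,1\}$. For $g\in L^1(\T)$,
$$
\mu(g)=\|g\|_1,\qquad Q_I(g)=\int_I\int_0^1a(t,x)\,|g(t+x)+g(t-x)|\,dx\,dt.
$$
The quantities $H$ and $T_*$ are defined accordingly.

\begin{theorem}\label{thmN}
With these definitions, Theorems \ref{thmW} and \ref{thmT} and Corollary \ref{cor} hold for \eqref{W} and \eqref{Neu}. Theorem \ref{thmH} holds with $c_0=0$ when the boundary condition in \eqref{H} is replaced by $\rho=-\xi$.
\end{theorem}

\subsection{Proof for the hyperbolic system}
Steps 3--5 of Section \ref{ssH} use only Sections \ref{sWP} and \ref{sLem} and \eqref{Layer}--\eqref{Gain}. It is therefore enough to establish these four statements.

For $v>0$, set $f^v=\one_{\{f>v\}}-\one_{\{f<-v\}}$. All integrals in $v$ now run over $(0,+\infty)$. We have $f=\int f^v\,dv$, and $f^v(y)$ is an odd non-decreasing function of $f(y)$. This gives \eqref{Layer}. Set
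$$
\phi(\ell)=3\ell-\ell^{3/2},\qquad\Phi(f)=\int\phi(\|f^v\|_1)\,dv.
$$
The function $\phi$ is concave and $1/2\le\phi'\le3$ on $[0,2]$, whence \eqref{Equiv}. From $\phi(\ell)=\phi'(2)\ell+\int_0^2\min\{\ell,m\}|\phi''(m)|\,dm$, we get
$$
\Phi(f)=\phi'(2)\|f\|_1+\int_0^2S_m(|f|)\,|\phi''(m)|\,dm.
$$
So $\Phi$ is a norm equivalent to the $L^1$ norm, and \eqref{Conv} follows.

It remains to prove \eqref{Gain}. Let $I=[s,t]$ be short and $U=U(t,s)$. Write $g=\one_{A_+}-\one_{A_-}$ with $A_\pm$ disjoint, and set $A=A_+\cup A_-$, $m=|A|>0$ and $F=P(t,s)\one_A$. By \eqref{Kprop}, $Q_I(g)=Q_1+Q_2$, where
$$
Q_1=2\iint_{(\T\setminus A)\times A}K,\qquad Q_2=2\iint_{A_+\times A_+}K+2\iint_{A_-\times A_-}K.
$$
Since $|Ug|\le F$ and $\phi$ is increasing, Lemma \ref{lemSpread} gives
\be\label{N1}
\Phi(Ug)\le\Phi(F)\le\phi(m)-\frac{Q_1^{3/2}}{32\sqrt{Mm}}.
\ee
Next, all the terms of the series $F\pm Ug=\sum_nU_n\big(|g|\pm(-1)^ng\big)$ are non-negative. Keeping the first two and using \eqref{Low}, we get
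$$
F\pm Ug\ge\one_{A_\pm}+K\one_{A_\mp}.
$$
As $K1\le1$, it follows that $F-|Ug|\ge K\one_{A_\pm}$ on $A_\pm$. Hence $\|Ug\|_1\le m-Q_2/2$. We have $|Ug|\le1$, and $Q_2\le Mm$ by \eqref{QL}. Jensen's inequality therefore yields
\be\label{N2}
\Phi(Ug)\le\phi(\|Ug\|_1)\le\phi(m)-\frac{Q_2}4\le\phi(m)-\frac{Q_2^{3/2}}{4\sqrt{Mm}}.
\ee
Either $Q_1\ge\frac34Q_I(g)$ or $Q_2\ge\frac14Q_I(g)$. Then \eqref{Gain} follows from \eqref{N1} or from \eqref{N2}, respectively. \qed

\subsection{Proof for the wave equation}
Sections \ref{ssW}--\ref{ssE} apply with the following four changes.

After \eqref{Almost}, take $f=g_0$. Then $\langle Uf,f\rangle>\mu(f)/2$ and $\|f\|_p\|f\|_{p'}=\mu(f)$, so that $\|Uf\|_p>\frac12\|f\|_p$.

In Corollary \ref{cor}(a), inequality \eqref{Max} holds because $\psi(0)=2\mu(g)$.

In Corollary \ref{cor}(b), we may assume $|A_-|\le|A_+|$, so that $|A_-|\le1$. Almost every ray $y\in A_+$ is in $G$, with $2t-y\notin A_-$, for a time at least $(\theta-1/2)T$. Hence $Q_{[s,s+T]}(g)\ge\frac\lambda4(\theta-\frac12)T\mu(g)$. For the counterexample, take $g=\one_{(0,1)}-\one_{(1,2)}$ and $G=\{g(t+x)=-g(t-x)\}$.

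In Section \ref{ssE}, use $g(y)=\cos\pi y$, which satisfies \eqref{Test}, and $u=e^{-\nu t}\cos\pi x$. \qed

\section{Decay in the $L^p$-framework for the dynamic boundary condition}\label{sDyn}

Let $\beta=(\kappa-1)/(\kappa+1)$. Condition \eqref{Dyn} reads $\xi(t,0)=\beta\rho(t,0)$ and $\rho(t,1)=\beta\xi(t,1)$. By a solution we mean here a function $u$ whose Riemann invariants form the broad solution of the differential equations in \eqref{H} with these boundary conditions. Exponential decay for $1<p<+\infty$ is proved in \cite{CN}. Positivity gives it for all $p$, with an explicit rate.

\begin{theorem}
Let $1\le p\le+\infty$, $\kappa>0$ and $0\le a\le M$. Every solution of \eqref{W} and \eqref{Dyn} satisfies
$$
E_p(t)\le(1-\delta)^{\lfloor t-s\rfloor}E_p(s)\quad\mbox{for }t\ge s,\qquad\mbox{where }\delta=(1-|\beta|)e^{-M/2}.
$$
\end{theorem}

\begin{proof}
We use the convention $0^0=1$. Define $f$ by \eqref{Rep} with $\sigma=1$, so that $E_p(t)=\|f(t)\|_p$. At each reflection of the ray $y$, the value $f(\cdot,y)$ is multiplied by $\beta$. So $f$ solves \eqref{Duh} with $d(t,r,y)$ replaced by $\beta^{N(t,r,y)}d(t,r,y)$, where $N(t,r,y)$ is the number of reflections during $(r,t)$. We iterate and compare the resulting series with $P=\sum_nU_n$ term by term:
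$$
|f(t)|\le P(t,s)|f(s)|-\big(1-|\beta|^{N(t,s,\cdot)}\big)\,d(t,s,\cdot)\,|f(s)|.
$$
In particular, $E_p$ is non-increasing. For $t=s+1$ we have $N=1$ almost everywhere, so
$$
|f(s+1)|\le\big(P(s+1,s)-\delta\,\mathrm{Id}\big)|f(s)|.
$$
The operator on the right is positive, since $d(s+1,s,\cdot)\ge e^{-M/2}\ge\delta$. It multiplies constants and integrals by $1-\delta$. Its norm on every $L^p$ is thus at most $1-\delta$, and the conclusion follows by iteration.
\end{proof}

\end{document}
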